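# 1 Limits of adaptive classification under general sample selection bias

Claude

*Autonomous unpublished manuscript*

When labels are selected by an unknown mechanism, unlabeled data certify the Bayes decision on part of the input space. On the rest, some worst-case excess risk is unavoidable. We study how fast the worst-case expected excess risk of a learning rule can approach this value. We assume a density bounded above and below on $[0,1]^d$, observable label probabilities of Hölder smoothness $\beta$, and probability at least $\delta$ of remaining unlabeled at every point. For $0<\delta<1/2$ we prove that one rule can attain the optimal exponent for every $\beta$ in a given set if and only if at most one element of the set exceeds $d/4$.

We also determine the loss for well separated smoothness values. Among rules that are optimal at some $\gamma\ge 2\beta>d/2$, the best exponent at $\beta$ is exactly $2\beta/(4\beta+d)$. For $1/2<\delta<1$, where no label can be certified, adaptation is possible over every bounded range of smoothness.

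## 1.1 Introduction

A lender records the features of all applicants but learns the outcome only for those it accepts. If acceptance depends on the outcome in an unknown way, no amount of data identifies the Bayes classifier everywhere. Building on the bounds of Manski [1989], Hein [2009, Lemma 1.6] showed that the training and test Bayes classifiers nevertheless agree wherever

$$|\eta_{\rm tr}(x)|\ \ge\ \frac{1-p(s=1|x)}{p(s=1|x)}. \tag{1.1}$$

Here $\eta_{\rm tr}$ is the training regression function and $s$ indicates selection. He used an estimate of this certificate to decide which labels to trust. He also reported that ordinary cross-validation selects poor parameters under general selection bias.

We ask how far any method of this kind can be improved. We compare a learning rule with an oracle that knows the distribution of the observed data, and call the difference of their worst-case excess risks the regret. For the Hölder classes of Section 1.2 with $\delta<1/2$ and known $\beta$, the best regret has exponent $\min\{\beta/d,\,2\beta/(2\beta+d)\}$. Our subject is whether this benchmark can be reached without knowing $\beta$. In classification without selection bias, model selection recovers the optimal rates [Yang, 1999].

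Here the answer is negative for every pair of smoothness values above $d/4$, however close they are. For example, let $d=1$. Lipschitz problems allow the exponent $2/3$. A rule that is optimal at any smoothness above one has exponent below $1/2$ on them, and a rule that is optimal at smoothness two has exponent at most $2/5$. Conversely, we construct a rule that is optimal on all of $(0,d/4]$ and at one further prescribed value.

The oracle is the randomized minimax-regret rule of Manski [2007]; see Cui [2021] for individualized decisions. Finite-sample minimax regret under partial identification was studied by Stoye [2007] and Yata [2021]. Our criterion is the profiled regret of Montiel Olea et al. [2023] minus its oracle value. The closest asymptotic results are the local analyses of Kido [2023], whose optimal rule is a shifted plug-in rule, and Montiel Olea et al. [2026]. D'Adamo [2021] gives rates for deterministic policies with covariates. We know of no result on adaptation to smoothness for this criterion.

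Our lower bound belongs to the tradition of constrained risk inequalities [Brown and Low, 1996] and limits on adaptive confidence sets [Low, 1997, Robins and van der Vaart, 2006]. It uses the random bumps of nonparametric testing [Ingster and Suslina, 2003]. However, the regret depends only on the mean prediction, and a mean can react to roughness that no test detects. We control this reaction with Markov's inequality for polynomials, as in the polynomial method of Nisan and Szegedy [1994]. The upper bound borrows a choice of scale from Lepski [1990], quadratic functional estimation from Bickel and Ritov [1988], and the use of independent copies to evaluate a power series from Bernoulli factories [Nacu and Peres, 2005].

## 1.2 Model and regret of a learning rule

Let $(X,Y,s)$ take values in $[0,1]^d\times\{-1,1\}\times\{0,1\}$. The law of $(X,Y)$ is the test distribution, with marginal density $p(x)$ and regression function $\eta_{\rm te}$. We observe $n$ independent copies of $(X,Z)$, where $Z=sY$. Thus rejected points are seen without labels, which is Hein's second type of unlabeled data. Write $P$ for the law of $(X,Z)$ and put

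$$u(x)=1-2P(Z=-1|x),\qquad v(x)=1-2P(Z=1|x),\qquad w=\frac{u+v}{2}=p(s=0|x).$$

We always assume $w>0$. Since $u-v=2(1-w)\eta_{\rm tr}$, the certificate (1.1) says that $\min(u,v)\le0$.

A learning rule maps the sample to a function $\hat q:[0,1]^d\to[0,1]$, the probability of predicting $+1$. Deterministic classifiers are included. Let $q(x)=\mathbf E\,\hat q(x)$, and write $z_+=\max(z,0)$ and $z_-=(-z)_+$. The following calculation is due to Manski [2007].

**Lemma 1.1** *Let $q^*=u_+/(u_++v_+)$. The supremum of the expected excess test risk of $\hat q$, over all laws of $(X,Y,s)$ that induce $P$, equals*

$$\int\frac{u_+v_+}{u_++v_+}\,p\,dx+\int h_x(q(x))\,p(x)\,dx,\qquad h_x(q)=u_+(q^*-q)_++v_+(q-q^*)_+. \tag{1.2}$$

Proof: The labels of rejected points are unrestricted. Hence $\eta_{\rm te}$ can be any measurable function between $-v$ and $u$, and its choice does not affect $q$. The expected excess risk is $\int[(\eta_{\rm te})_+(1-q)+(\eta_{\rm te})_-q]\,p\,dx$. The pointwise maximum of the bracket is $\max\{u_+(1-q),v_+q\}$. Both entries equal $u_+v_+/(u_++v_+)$ at $q=q^*$, which gives (1.2). ∎

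The first term of (1.2) is the value of the oracle $q^*$. The function $h_x$ is convex, 1-Lipschitz and bounded by one.

Let $\|\cdot\|_\beta$ be the largest of the supremum norms of the derivatives of order at most $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. Fix $K,L\ge1$ and $0<\delta<1$. The class $\mathcal P_\beta$ consists of all $P$ with

$$K^{-1}\le p\le K,\qquad w\ge\delta,\qquad \|u\|_\beta,\ \|v\|_\beta\le L.$$

Nothing else is assumed about the selection. Let $\mathcal P_{\rm const}$ consist of the laws with $p\equiv1$, $w\equiv\delta$ and constant $u$. It is contained in every $\mathcal P_\beta$.

**Definition 1.2** *The **regret** is ${\rm Reg}_n(P)=\int h_x(q(x))p(x)\,dx$. The **exponent** of a sequence of rules on a class $\mathcal P$ is*

$$\liminf_{n\to\infty}\ \frac{-\log\sup_{P\in\mathcal P}{\rm Reg}_n(P)}{\log n}.$$

For smoothness values $\beta,\gamma$ we write $b=\beta/d$ and $g=\gamma/d$. Two functions will appear:

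$$r(b)=\min\Big\{b,\frac{2b}{2b+1}\Big\},\qquad r_0(b)=\min\Big\{b,\frac{2b}{4b+1}\Big\}.$$

They are strictly increasing and agree exactly when $b\le1/4$.

Throughout, $\ell=\log n$ and $n$ is sufficiently large. Positive constants $c,C$ may depend on $d,\beta,\gamma,K,L,\delta$ and on fixed exponents. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $x$ and over the class. An event is negligible if its probability is.

## 1.3 Necessary conditions for adaptation

Let $\delta<1/2$. The hard problems lie just outside the certified region, where $u$ is small and positive. There $h_x$ is very asymmetric: exceeding $q^*$ has a constant cost per unit, whereas falling short costs only $u$ per unit.

Fix exponents satisfying

$$0<\nu<1,\qquad \alpha>b\nu,\qquad \alpha>\tau>\frac{1-\nu}{2}. \tag{1.3}$$

Put $a=n^{-\alpha}$ and $t=n^{-\tau}$. Partition $[0,1]^d$ into $N=\lfloor n^{\nu/d}\rfloor^d$ equal cubes $Q$. Let $\psi_Q$ be the rescaling to $Q$ of a fixed smooth bump with values in $[0,1]$. It is supported in the interior of $Q$ and equals one on the concentric cube $Q^\circ$ of half the side length. For $\xi\in\{-a,0,a\}^N$ define $P_\xi$ by

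$$p\equiv1,\qquad w\equiv\delta,\qquad u=t+\sum_Q\xi_Q\psi_Q.$$

The conditional probabilities of $Z=-1,0,1$ are $(1-u)/2$, $\delta$ and $(1-2\delta+u)/2$. The perturbation has Hölder norm at most $CaN^b\to0$, so $P_\xi\in\mathcal P_\beta$. Also $P_0\in\mathcal P_{\rm const}$. Since $p$ and $w$ are fixed, the bounds below hold even for a learner who knows both.

The likelihood ratio of the sample with respect to $P_0$ is $\prod_Q\Lambda_Q(\xi_Q)$, where

$$\Lambda_Q(z)=\prod_{i:X_i\in Q}\big(1+z\psi_Q(X_i)W_i\big).$$

Here $W_i$ equals $-1/(1-t)$, $0$ or $1/(1-2\delta+t)$ according as $Z_i=-1,0,1$. Given the inputs, the $W_i$ in cubes with $\xi_Q=0$ are independent, centered and bounded. Let $\Omega$ be the event that every cube contains at most $2n/N$ inputs. Its complement is negligible by Chernoff's bound.

Fix a rule, and put

$$R=\sup_{P\in\mathcal P_\beta}{\rm Reg}_n(P),\qquad R_0={\rm Reg}_n(P_0).$$

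Let $F_Q\in[0,1]$ be the average of $2\delta\hat q$ over $Q^\circ$. For $0\le f\le1/2$, consider the prior under which the coordinates of $\xi$ are independent and equal $-a,0,a$ with probabilities $f/2,\,1-f,\,f/2$. Let $M_Q(f,z)$ be the mean of $F_Q$ when $\xi_Q=z$ and the other coordinates follow this prior. Put $M(f,z)=N^{-1}\sum_QM_Q(f,z)$.

**Lemma 1.3** *Let $\phi(z)=z_++tz_-$.*

*(i) For $0\le f\le1/2$,*

$$\phi\big(M(f,0)-t\big)+f\,\phi\big(M(f,-a)-t+a\big)\le CR.$$

*Moreover $\phi(M(0,0)-t)\le CR_0$.*

*(ii) If $M(f,0)\ge t-a/4$, then $R\ge cfa$.*

*(iii) $R\ge c\,at$.*

Proof: In our family $u\ge t/2$, $v\ge\delta$ and $q^*=u/(2\delta)$. Hence $h_x(q)\ge c\,\phi(2\delta q-u)$. Jensen's inequality on each $Q^\circ$ gives

$${\rm Reg}_n(P_\xi)\ge \frac cN\sum_Q\phi(\mathbf E_\xi F_Q-t-\xi_Q).$$

Average over the prior. Apply Jensen's inequality conditionally on $\xi_Q$, and then to the average over $Q$. This proves (i), since for $f=0$ only $P_0$ occurs.

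For (ii), suppose $\xi_Q=0$. By Hoeffding's inequality on $\Omega$, outside a negligible event $|\sum_i\psi_Q(X_i)W_i|\le\ell\sqrt{n/N}$. Condition (1.3) implies that $t\sqrt{n/N}$, and hence $a\sqrt{n/N}$, tends to zero polynomially. Using $\log(1+z)\ge z-z^2$ for small $z$, we obtain outside a negligible event

$$\Lambda_Q(-a)\ge1-C\ell a\sqrt{n/N}.$$

Since $0\le F_Q\le1$, it follows that

$$M(f,-a)\ge\big(1-C\ell a\sqrt{n/N}\big)M(f,0)-o(a).$$

If $M(f,0)\ge t-a/4$, the right side is at least $t-a/2$, because $\ell t\sqrt{n/N}\to0$. Now (i) gives (ii).

For (iii), take $f=1/2$. Either (ii) gives $R\ge ca$, or $M(f,0)<t-a/4$ and (i) gives $R\ge c\,at$. ∎

Thus a rule cannot follow an individual downward bump. To avoid paying for such bumps, it must also lower its mean prediction in the unperturbed cubes. The next lemma restricts how this precaution can depend on $f$.

**Lemma 1.4** *Let $\varphi\ge0$ satisfy $\varphi>1-2\alpha-\nu/2$, and put $f_1=n^{-\varphi}/2$. There is a constant $k$ such that, for every rule, $f\mapsto M(f,0)$ is uniformly within $o(a)$ of a polynomial of degree at most $k$ on $[0,f_1]$.*

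Proof: Put $H_Q=\frac12(\Lambda_Q(a)+\Lambda_Q(-a))-1$. Up to a negligible error,

$$M_Q(f,0)=\mathbf E_0\Big[\mathbf 1_\Omega F_Q\prod_{Q'\ne Q}(1+fH_{Q'})\Big].$$

Condition on inputs in $\Omega$. The $H_Q$ are independent and centered. Each is the sum of the products $\prod_{i\in I}a\psi_Q(X_i)W_i$ over nonempty sets $I$ of even size with inputs in $Q$. These products are orthogonal, so

$$\mathbf E_0[H_Q^2\mid X_1,\dots,X_n]\le\cosh(Ca^2n/N)-1\le C(a^2n/N)^2.$$

Let $\zeta=f_1na^2/\sqrt N$, which tends to zero polynomially by assumption. Expand the product over $Q'$ in powers of $f$. By orthogonality, the terms of degree above $k$ together have conditional second moment at most $\sum_{i>k}(C\zeta^2)^i/i!$. As $F_Q\le1$, they contribute $O(\zeta^{k+1})$ to $M_Q(f,0)$. This is $o(a)$ for a large enough constant $k$. Average over $Q$. ∎

**Lemma 1.5** *Under the conditions of Lemma 1.4, if $R_0=o(at)$, then*

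$$R\ge c\max\big\{f_1a^2/t,\ a\sqrt{f_1t}\big\}.$$

Proof: We may assume $R\le a$, as otherwise the claim is immediate. Put $S=\min(t,R/t)$. Lemma 1.3(iii) gives $S\ge ca$. Lemma 1.3(i) and $M\ge0$ give

$$-\min(t,CR/t)\le M(f,0)-t\le CR.$$

Thus $|M(f,0)-t|\le CS$ on $[0,f_1]$. The assumption on $R_0$ gives $M(0,0)\ge t-o(a)$.

Markov's inequality states that a polynomial $\Pi$ of degree at most $k$ satisfies $\sup_I|\Pi'|\le2k^2|I|^{-1}\sup_I|\Pi|$ on an interval $I$ [DeVore and Lorentz, 1993, Chapter 4]. Apply it to the polynomial of Lemma 1.4 minus $t$. This yields

$$M(f,0)\ge t-CS\,f/f_1-o(a),\qquad 0\le f\le f_1.$$

Choose $f=c'f_1a/S$ with $c'$ small. Then $f\le f_1$ and $M(f,0)\ge t-a/4$. Lemma 1.3(ii) gives $R\ge cf_1a^2/S$. The two bounds follow from $S\le t$ and $S\le R/t$. ∎

In words, a rule that is accurate without bumps and sufficiently cautious when bumps are rare must be much too cautious when they are common.

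**Theorem 1.6** *Let $0<\delta<1/2$. Suppose a sequence of rules has exponent $e$ on $\mathcal P_\beta$ and exponent at least $\rho$ on $\mathcal P_{\rm const}$.*

*(i) Always $e\le r(b)$.*

*(ii) If $1/4<b<1/2$ and $\rho>b$, then*

$$e\le b-\Big(b-\frac14\Big)\min\Big\{\frac{\rho-b}{1/2-b},\ \frac{4b-1}{4b+1}\Big\}.$$

*(iii) If $b>1/4$ and $\rho>2b/(2b+1)$, then*

$$e\le\max\Big\{\frac{2b}{4b+1},\ 1-\frac{\rho(2b+1)}{4b}\Big\}<\frac12.$$

*In particular, $b>1/4$ and $\rho>r(b)$ imply $e<r(b)$.*

Proof: (i) For $1/(2b+1)<\nu<1$ we have $b\nu>(1-\nu)/2$. We may therefore let $\alpha\downarrow b\nu$ and $\tau\downarrow(1-\nu)/2$ within (1.3). Lemma 1.3(iii) gives $e\le b\nu+(1-\nu)/2$. Let $\nu$ tend to either endpoint.

(ii) Take $\kappa>0$ smaller than the displayed minimum, and set $\nu=1-\kappa$. Then $\nu>2/(4b+1)>1/(2b+1)$. Choose $\alpha$ and $\tau$ slightly above $b\nu$ and $\kappa/2$. Condition (1.3) holds, and $\varphi=0$ is allowed because $1-2b\nu-\nu/2<0$. Moreover

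$$b\nu+\kappa/2=b+\kappa(1/2-b)<\rho,$$

so $R_0=o(at)$. The second bound of Lemma 1.5 gives $e\le\alpha+\tau/2$, and in the limit $e\le b-\kappa(b-1/4)$. Let $\kappa$ increase to the minimum.

(iii) Choose

$$\frac b{2b+1}<\tau<\min\Big\{\frac\rho2,\frac{2b}{4b+1}\Big\}.$$

Put $\nu=\tau/b$ and $\varphi=1-2\tau-\nu/2$. Then $\nu<1$, $\tau>(1-\nu)/2$ and $\varphi>0$. For $\alpha$ slightly above $\tau$, all conditions of Lemma 1.5 hold. Its first bound gives $e\le\varphi+2\alpha-\tau$. Letting $\alpha\downarrow\tau$, we get $e\le1-\tau(2b+1)/(2b)$. Let $\tau$ increase to its upper limit.

The last assertion follows from (ii) if $b<1/2$. If $b\ge1/2$ it follows from (iii), since then $r(b)=2b/(2b+1)\ge1/2$. ∎

## 1.4 A learning rule with a safety margin

Only the mean of $\hat q$ enters the regret. We therefore use the finest smoothing scale whose noise still keeps $\hat q$ inside $[0,1]$. We then subtract a margin that moves the remaining bias to the cheap side of $h_x$.

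Fix $\gamma>0$ and put

$$m=n/\ell^9,\qquad N_j=2^{jd},\qquad t_j=\sqrt{N_j/m},\qquad k_j=\lceil\ell^4/t_j^2\rceil.$$

Let $J$ be the largest level with $t_J\le1/\ell$. Then $J\le C\ell$, $t_J\ge c/\ell$ and $N_J\ge cm/\ell^2$.

The vector $\theta=(u,v)$ is the regression function of the response $(1-2\cdot\mathbf 1_{Z=-1},\,1-2\cdot\mathbf 1_{Z=1})$. A *level-$j$ estimate* $\hat\theta_j=(\hat u_j,\hat v_j)$ is computed from a block of $\lfloor n/\ell^4\rfloor$ observations. On each dyadic cube of side $2^{-j}$, it is the least squares polynomial of degree at most $\lceil\gamma\rceil-1$ fitted to the first $k_j$ observations in that cube. We use a basis orthonormal for the uniform distribution on the cube. The fit is replaced by zero if the empirical Gram matrix has an eigenvalue below $1/\ell$.

There are enough disjoint blocks for $\lceil\ell^2\rceil+4$ estimates at every level. The expected number of observations from a block in a level-$j$ cube is at least $c\ell k_j$. The event that some cube has too few observations is therefore negligible, and on it we output $1/2$. In the analysis we continue each block to an infinite i.i.d. sequence, which changes the regret negligibly. The fits in different cubes and blocks are then exactly independent.

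Write $\theta_j=(u_j,v_j)=\mathbf E\hat\theta_j$, $w_j=(u_j+v_j)/2$ and $B_j(x)=\|\theta_j(x)-\theta(x)\|$, with the Euclidean norm. From $\lceil\ell^2\rceil$ independent level-$J$ estimates form the quantities $1-(\hat u_J+\hat v_J)/2$, clip them to $[-1,1]$, and call them $A_1,A_2,\dots$. Our estimate of $1/w$ is

$$G=\sum_{k=0}^{\lceil\ell^2\rceil}A_1\cdots A_k.$$

**Lemma 1.7** *Let $P\in\mathcal P_\beta$ with $\beta\le\gamma$. Always $\|\hat\theta_j\|\le C\ell$ and $|G|\le C\ell^2$. Moreover:*

*(i) Outside a negligible event, $\sup_x\|\hat\theta_j-\theta_j\|\le t_j$ for all the estimates.*

*(ii) $\sup_xB_j(x)\le CN_j^{-b}$.*

*(iii) $\mathbf EG-1/w_J$ is negligible, and $G=1/w+o(1)$ outside a negligible event.*

Proof: The deterministic bounds follow from the eigenvalue cutoff and the clipping.

The population Gram matrix of a cube has eigenvalues at least $K^{-2}$. By Hoeffding's inequality, all entries of the empirical Gram matrix and of the empirical moment vectors are within $\ell/\sqrt{k_j}\le t_j/\ell$ of their means, outside a negligible event. Each fit is then within $Ct_j/\ell$ of the population least squares fit. The deterministic bound shows that the same holds for its mean. This proves (i).

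For (ii), condition on the inputs. Outside a negligible event the empirical Gram matrix has eigenvalues at least $K^{-2}/2$. The fit at $x$ is then a linear combination of responses whose absolute weights sum to at most $C$, and it reproduces polynomials. Comparison with the Taylor polynomial of $\theta$ gives bias at most $C2^{-j\beta}$. The exceptional event contributes a negligible amount.

By (i) and (ii), outside a negligible event no $A_i$ is clipped, and each is within $o(1)$ of $1-w\in[0,1-\delta]$. Then $|A_1\cdots A_k-(1-w)^k|\le o(1)\,k(1-\delta/2)^{k-1}$, so $G=1/w+o(1)$. By independence, $\mathbf EG=\sum_k(\mathbf EA_1)^k$. Both $\mathbf EA_1-(1-w_J)$ and the omitted tail of this geometric series are negligible. ∎

Fix $\lambda\in[t_0^2,t_J^2)$ and call a level $j\le J$ *active* if $t_j^2>\lambda$. At every level take a pilot estimate $(\tilde u_j,\tilde v_j)$ and a main estimate $(\hat u_j,\hat v_j)$, independent of each other and of $G$. If $\tilde u_J(x)\le\tilde v_J(x)$, define $\hat q_\lambda(x)$ as follows.

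1. Find the largest active $j$ with $\tilde u_j(x)\ge4t_j$.
2. Put $T=\hat u_j(x)-\lambda/t_j$, or $T=0$ if there is no such level.
3. Output $TG(x)/2$, clipped to $[0,1]$.

Otherwise carry out the same steps with $v$ in place of $u$, and output one minus the result.

**Lemma 1.8** *Let $P\in\mathcal P_\beta$ with $\beta\le\gamma$, and put*

$$E_\lambda(x)=\max_{j\ {\rm active}}\big(B_j(x)-\lambda/t_j\big)_+.$$

*Uniformly in $\lambda$, the regret of $\hat q_\lambda$ is at most $C\big(\ell\lambda+\int E_\lambda\,dx\big)$.*

Proof: Fix $x$ and write $E=E_\lambda(x)$. We show that $h_x(q(x))\le C(\ell\lambda+E)$. Since $h_x\le1$, we may assume $E\le\delta/2$. By convexity it suffices to prove the bound conditionally on pilots that satisfy Lemma 1.7(i). Negligible terms are absorbed by $\lambda\ge1/m$.

By symmetry suppose $\tilde u_J\le\tilde v_J$. Then $u\le w+o(1)$ and $v>0$, so $q^*=u_+/(2w)$. Every active level satisfies

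$$B_j\le\lambda/t_j+E\le t_j+E. \tag{1.4}$$

If level $j$ is chosen, then $u_j\ge3t_j$. Outside a negligible event we therefore have

$$0\le T\le u+E+t_j\le\tfrac32w+o(1),$$

and by Lemma 1.7(iii) the output is not clipped. This is also true if no level is chosen. Let $\bar T$ be the conditional mean of $T$. The conditional mean of the output is then $\bar T/(2w)+O(B_J)$, up to a negligible term. By (1.4), $B_J\le C\ell\lambda+E$. It remains to show that

$$(\bar T-u_+)_++u_+(u_+-\bar T)_+\le C(\ell\lambda+E). \tag{1.5}$$

Suppose level $j$ is chosen. Then $\bar T=u_j-\lambda/t_j$, so

$$-2\lambda/t_j-E\le\bar T-u\le E.$$

If $j<J$, the failure of the criterion at level $j+1$, together with (1.4), gives $u\le6t_{j+1}+E$. If $j=J$, then $u\le1\le C\ell t_J$. In both cases $u_+\le C\ell t_j+E$. Since $u_+\le1$ and $\lambda/t_j\le1$, (1.5) follows.

Suppose no level is chosen. The smallest active level $j$ has $t_j^2\le2^d\lambda$ and $u\le6t_j+E$. The left side of (1.5) is $u_+^2\le C(\lambda+E)$. ∎

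## 1.5 Choosing the margin from the data

For $j<J$ put $\Delta_j=\theta_j-\theta_{j+1}$ and $D_j=\int\|\Delta_j\|^2dx$. The two unused estimates at each level give independent unbiased estimates $\hat\Delta_j,\hat\Delta_j'$ of $\Delta_j$. Define

$$\hat D_j=\int\langle\hat\Delta_j,\hat\Delta'_j\rangle\,dx,\qquad \omega_j=\frac{\ell^3\sqrt{N_j}}m+\ell N_j^{-2g}.$$

**Lemma 1.9** *Let $P\in\mathcal P_\beta$ with $\beta\le\gamma$. Outside a negligible event, $|\hat D_j-D_j|\le(D_j+\omega_j)/2$ for all $j<J$.*

Proof: Split $\hat D_j-D_j$ into the contributions of the level-$j$ cubes $Q$. They are independent, centered and bounded by $C\ell^2$. By Lemma 1.7(i) and the Cauchy–Schwarz inequality, outside a negligible event the contribution of $Q$ is bounded in absolute value by

$$c_Q=Ct_jN_j^{-1/2}\Big(\int_Q\|\Delta_j\|^2\Big)^{1/2}+Ct_j^2/N_j.$$

We have $\sum_Qc_Q^2\le C(D_j/m+N_j/m^2)$. Truncating at $\pm c_Q$ changes the means negligibly. Hoeffding's inequality now gives, outside a negligible event,

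$$|\hat D_j-D_j|\le C\ell\big(\sqrt{D_j/m}+\sqrt{N_j}/m\big)\le D_j/2+C\ell^2\sqrt{N_j}/m.\qquad∎$$

Call level $j<J$ *flagged* if $\hat D_j>2\omega_j$. Choose

$$\hat\lambda=\max\Big\{\ell\,m^{-r(g)},\ \max_{j\ {\rm flagged}}\min\Big(t_j^2,\sqrt{t_j\hat D_j}\Big)\Big\},$$

where an empty maximum is zero. Then $\hat\lambda\in[t_0^2,t_J^2)$, and it is independent of the estimates used in Section 1.4. The rule $\hat q_{\hat\lambda}$ requires only $d$ and $\gamma$.

**Theorem 1.10** *Let $\gamma\ge d/4$. The rule $\hat q_{\hat\lambda}$ satisfies*

$$\sup_{P\in\mathcal P_\gamma}{\rm Reg}_n(P)\le C(\log n)^{12}\,n^{-r(g)},$$

*and, for every $0<\beta\le\max(d/4,\gamma/2)$,*

$$\sup_{P\in\mathcal P_\beta}{\rm Reg}_n(P)\le C(\log n)^{12}\,n^{-r_0(b)}.$$

Proof: By independence and convexity, it suffices to bound the expression in Lemma 1.8 at $\lambda=\hat\lambda$ on the event of Lemma 1.9. On this event,

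- a flagged level has $D_j>\omega_j$ and $\hat D_j/2\le D_j\le3\hat D_j$;
- an unflagged level has $D_j\le5\omega_j$.

Every active level satisfies $m^{-r(g)/2}\le t_j\le1$.

First let $P\in\mathcal P_\gamma$. Then $D_j\le CN_j^{-2g}\le\omega_j$, so nothing is flagged and $\hat\lambda=\ell m^{-r(g)}$. For active $j$,

$$t_jB_j\le Cm^{-g}t_j^{1-2g}\le Cm^{-r(g)}\le\hat\lambda.$$

Here we used $t_j\le1$ if $g\le1/2$, and $t_j\ge m^{-g/(2g+1)}$ otherwise. Hence $E_{\hat\lambda}=0$, and the regret is at most $C\ell^2m^{-r(g)}$.

Now let $P\in\mathcal P_\beta$ with $b\le\max(1/4,g/2)$, and put $\varepsilon=m^{-r_0(b)}$. We have $D_j\le CN_j^{-2b}$. A flagged level therefore contributes at most

$$C\min\big(t_j^2,\ m^{-b}t_j^{1/2-2b}\big)$$

to $\hat\lambda$. For $b\le1/4$ this is at most $Cm^{-b}=C\varepsilon$. For $b>1/4$, balancing the two terms bounds it by $Cm^{-4b/(4b+3)}\le C\varepsilon$. Since $r(g)\ge r_0(b)$, we obtain $\hat\lambda\le C\ell\varepsilon$.

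Next, $B_j\le B_J+\sum_{i=j}^{J-1}\|\Delta_i\|$ and $\sum_{i\ge j}1/t_i\le4/t_j$. Consequently

$$E_{\hat\lambda}\le B_J+\sum_{j<J\ {\rm active}}\big(\|\Delta_j\|-\hat\lambda/(4t_j)\big)_+.$$

For $z\ge0$ and $y>0$ we have $(z-y)_+\le\min\{z,z^2/(4y)\}$. Also $B_J\le C(\ell^2/m)^b\le C\ell^2\varepsilon$. Thus

$$\int E_{\hat\lambda}\,dx\le C\ell^2\varepsilon+\sum_{j<J\ {\rm active}}\min\big(\sqrt{D_j},\ t_jD_j/\hat\lambda\big).$$

We bound each summand by $C\ell^{3/2}\varepsilon$. At least one of three cases applies.

*The level is flagged.* Since $t_j^2>\hat\lambda$, the definition of $\hat\lambda$ gives $t_j\hat D_j\le\hat\lambda^2$. The summand is at most $3\hat\lambda$.

*We have $D_j\le10\ell^3\sqrt{N_j}/m$.* Then

$$\sqrt{D_j}\le C\ell^{3/2}\min\big(N_j^{1/4}m^{-1/2},\,N_j^{-b}\big)\le C\ell^{3/2}m^{-2b/(4b+1)}\le C\ell^{3/2}\varepsilon.$$

*We have $D_j\le10\ell N_j^{-2g}$.* If $g\ge1/2$, then $N_j=mt_j^2\ge m^{1/(2g+1)}$ and $b\le g/2$. Hence

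$$\sqrt{D_j}\le C\sqrt\ell\,m^{-g/(2g+1)}\le C\sqrt\ell\,\varepsilon.$$

If $1/4\le g<1/2$, then $b\le1/4$, $t_j\ge m^{-g/2}$ and $\hat\lambda\ge\ell m^{-g}$. Hence

$$t_jD_j/\hat\lambda\le Cm^{-g}t_j^{1-4g}\le Cm^{2g^2-3g/2}\le Cm^{-1/4}\le C\varepsilon,$$

because $3g/2-2g^2-1/4=2(g-1/4)(1/2-g)\ge0$.

There are at most $C\ell$ levels, so the regret is at most $C\ell^3\varepsilon$. Substituting $m=n/\ell^9$ proves both claims. ∎

Together with the lower bound, this settles which smoothness values can be handled simultaneously.

**Corollary 1.11** *Let $0<\delta<1/2$.*

*(i) The largest attainable exponent on $\mathcal P_\beta$ is $r(\beta/d)$.*

*(ii) Let $\mathcal B\subset(0,\infty)$. One sequence of rules attains this exponent for every $\beta\in\mathcal B$ if and only if at most one element of $\mathcal B$ exceeds $d/4$.*

*(iii) Let $\gamma\ge2\beta>d/2$. Among sequences with the optimal exponent on $\mathcal P_\gamma$, the largest exponent on $\mathcal P_\beta$ is $2\beta/(4\beta+d)$. For fixed $\gamma$, one sequence attains it for all such $\beta$.*

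Proof: Part (i) follows from Theorems 1.6(i) and 1.10, the latter with $\gamma=\max(\beta,d/4)$.

Suppose $d/4<\beta<\gamma$ both belong to $\mathcal B$. Optimality on $\mathcal P_\gamma$ gives exponent at least $r(g)>r(b)$ on $\mathcal P_{\rm const}$. Theorem 1.6 then excludes optimality on $\mathcal P_\beta$. Conversely, apply Theorem 1.10 with $\gamma$ equal to the element above $d/4$, or to $d/4$ if there is none. This proves (ii).

In (iii) we have $r(g)\ge4b/(4b+1)$. Theorem 1.6(iii) bounds the exponent by $2b/(4b+1)$, and Theorem 1.10 attains it. ∎

## 1.6 The case where no label can be certified

Condition (1.1) can hold only where $p(s=1|x)\ge1/2$. For $\delta>1/2$ the certified region is therefore empty, and $u$ and $v$ stay away from zero. The obstruction to adaptation then disappears.

**Theorem 1.12** *Let $1/2<\delta<1$ and $\gamma>0$. One rule has regret at most $C((\log n)^{11}/n)^{\beta/d}$ on $\mathcal P_\beta$ for every $0<\beta\le\gamma$. Every rule has maximal regret at least $cn^{-\beta/d}$ on $\mathcal P_\beta$.*

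Proof: We have $u,v\ge2\delta-1$, so $q^*=u/(2w)$ is bounded away from zero and one. Output $\hat u_JG/2$, clipped to $[0,1]$. By Lemma 1.7, clipping occurs only on a negligible event, and the mean is $u_J/(2w_J)$ up to a negligible term. This is within $CN_J^{-b}$ of $q^*$, which gives the upper bound.

For the lower bound, use the bumps of Section 1.3 with $2n\le N\le Cn$ cubes. Take $p\equiv1$, $w\equiv\delta$ and $u=\delta+\sum_Q\xi_Q\psi_Q$, where $\xi_Q=\pm a$ and $a=cN^{-b}$. These laws belong to $\mathcal P_\beta$ for small $c$, and $h_x(q)\ge c|2\delta q-u|$.

Changing one sign changes the law of the sample by at most $na/N\le a/2$ in total variation. Since $0\le2\delta\hat q\le2$, it changes $2\delta q(x)$ by at most $a$. On $Q^\circ$ it changes $u$ by $2a$. The two errors $|2\delta q-u|$ therefore sum to at least $a$ there. Averaging over all signs and summing over the cubes gives regret at least $ca$. ∎

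These faster rates concern the distance to the oracle. The oracle's own risk remains bounded away from zero in this case.

## 1.7 Conclusion

For the Hölder classes considered here, the boundary of the certified region limits every data-driven method. Near this boundary a rule needs a safety margin whose right size depends on the smoothness. When $\delta<1/2$, the data can supply that margin for all $\beta\le d/4$ and for one further value chosen in advance, but never for two values above $d/4$. The lower bound holds even when the marginal density and the selection probability $p(s=1|x)$ are known, so more unlabeled data do not remove it.

Our results determine exponents, and the logarithmic factors have not been optimized. For a rule that is optimal at $\gamma$, we have proved a polynomial loss when $\max(d/4,\gamma/2)<\beta<\gamma$, but we have not determined its exact size there. The borderline case $\delta=1/2$ is also open.

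## References

P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393, 1988.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535, 1996.

Y. Cui. Individualized decision-making under partial identification: three perspectives, two optimality results, and one paradox. arXiv:2110.10961, 2021.

R. D'Adamo. Orthogonal policy learning under ambiguity. arXiv:2111.10904, 2021.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

M. Hein. Binary classification under sample selection bias. In *Dataset Shift in Machine Learning*. MIT Press, 2009.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

D. Kido. Locally asymptotically minimax statistical treatment rules under partial identification. arXiv:2311.08958, 2023.

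O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

M. G. Low. On nonparametric confidence intervals. *Ann. Statist.*, 25:2547–2554, 1997.

C. F. Manski. Anatomy of the selection problem. *J. Human Resources*, 24:343–360, 1989.

C. F. Manski. Minimax-regret treatment choice with missing outcome data. *J. Econometrics*, 139:105–115, 2007.

J. L. Montiel Olea, C. Qiu, and J. Stoye. Decision theory for treatment choice problems with partial identification. arXiv:2312.17623, 2023.

J. L. Montiel Olea, C. Qiu, and J. Stoye. Local asymptotics for treatment choice with partial identification. arXiv:2608.09027, 2026.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15:93–115, 2005.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

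J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.*, 34:229–253, 2006.

J. Stoye. Minimax regret treatment choice with finite samples and missing outcome data. In *Proc. of the 5th Int. Symp. on Imprecise Probability: Theories and Applications*, 2007.

Y. Yang. Minimax nonparametric classification, Parts I and II. *IEEE Trans. Inform. Theory*, 45:2271–2292, 1999.

K. Yata. Optimal decision rules under partial identification. arXiv:2111.04926, 2021.
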